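# Stability of Convex Approximate Dynamic Programming for Constrained Linear Systems: A Worst-Case Sharp Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming (ADP) replaces a long-horizon constrained linear quadratic regulation problem by a one-step problem with a learned cost-to-go. The stability condition of He, Shi, van den Boom and De Schutter forces the relative error $\zeta$ of the cost-to-go to satisfy $2\gamma\zeta/(1+\zeta)<1$, where $\gamma$ bounds the ratio of the value function to the state cost. This paper shows that, for a convex approximator, the right-hand side can be raised to $1+(1+2\zeta)/(\sigma(1+\zeta)^2)$. Here $\sigma$ bounds the curvature of the value function along the input directions, relative to the input weight. The result is global if the bounds are global, and otherwise holds on sublevel sets that keep an explicit margin from the boundary. The new threshold is exact in the worst case for all $\gamma$ and $\sigma$, and it comes with a cost bound. Two further criteria cover the whole stabilizable set. One uses the curvature of the network and a lower bound outside that set. The other needs only convexity and contains the earlier theorem. Analytical examples show that the gain in tolerance is unbounded.

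## 1 Introduction

### 1.1 Background

Model predictive control (MPC) with a sufficiently long horizon solves the constrained linear quadratic regulation (CLQR) problem exactly, and the value function is convex and piecewise quadratic (PWQ) [2, 3]. Long horizons are expensive online. Approximate dynamic programming (ADP) therefore learns the value function offline and optimizes over one step. He et al. [1] use a convex PWQ neural network for this purpose, and Turan et al. [4] study other convex surrogates.

The central question is how accurate the approximation must be. The main result of He et al. [1, Theorem 7] gives stability on the maximal stabilizable set when the relative error is below roughly $1/(2\gamma)$. The constant $\gamma$ is large whenever the optimal closed loop is slow, so this requirement can be severe.

Results for general nonlinear systems have the same scale. Relaxed dynamic programming [5, 6] and the analysis of approximate value iteration in [7] allow errors that are a fraction of the stage cost. The estimates for general terminal costs in [8, Theorem 7], applied with horizon one, also require a relative error of order $1/\gamma$. The recent guarantees in [9] are stated through the Bellman residual. Related MPC estimates deteriorate under fast sampling, which motivated the growth condition in [10].

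Better bounds are known under other hypotheses. Without constraints and with a quadratic cost-to-go, lookahead is a Newton step and its loss is quadratic in the error [11, 12]. The bound for constrained problems in [12] assumes that the approximator already satisfies a Lyapunov inequality. In continuous time, [13] bounds the loss by a Sobolev norm of the error, and [14] exploits semiconcavity and semiconvexity of the value function. We have not found an exact stability threshold for convex approximators in the literature.

### 1.2 Novelties and contributions

The network in [1] is convex, but the Lyapunov argument there does not use convexity. It compares values only at the current and successor states. Convexity carries a wrong slope far beyond the successor, where it produces a large value error. We exploit this without changing the controller and without assuming a bound on the gradient error. The contributions are the following.

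(1) We give a stability condition and a cost bound in terms of curvature along the input directions (Theorem 1). The condition is implied by that of [1]. The result is global under global bounds, and otherwise holds on sublevel sets with a margin.

(2) We prove that the condition is necessary in the worst case, for scalar curvature bounds in a range that includes general convex approximators (Theorem 2). For the networks of [1], it is sharp up to an absolute factor on a family with active input constraints (Example 2).

(3) We give two criteria on the whole stabilizable set, assumed closed, that allow a nonsmooth value function. Theorem 3 uses the network weights and an additional lower bound outside the set. Theorem 4 uses only convexity and contains [1, Theorem 7].

(4) For polytopic constraints with an inward-pointing condition, Theorem 4 gives a tolerance independent of the sampling period (Corollary 1). Example 3 shows that Theorem 1 fails on the whole stabilizable set if its margin is dropped.

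Several ingredients are classical. Bounding slopes of convex functions by values underlies approximate subgradients [15]. The completion of squares in the input resembles the argument for Kalman's margins [16]. The extrapolated step in Theorem 4 is related to the Euler auxiliary system [17], and the inward-pointing condition goes back to [18].

## 2 Preliminaries

**Notations:** We write $|x|$ for the Euclidean norm, $|x|_M^2=x^TMx$, and $t_+=\max\{t,0\}$. The vectors $e_i$ form the standard basis, and $\preceq$ is the semidefinite order.

### 2.1 Infinite-horizon optimal control and ADP

The CLQR problem is
$$
J^*(x)=\inf\Big\{\sum_{k\ge0}\big(|x_k|_Q^2+|u_k|_R^2\big):\ x_0=x,\ x_{k+1}=Ax_k+Bu_k,\ x_k\in\mathcal X,\ u_k\in\mathcal U\Big\},
$$
where the polyhedra $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ have the origin as an interior point. The maximal stabilizable set is $\bar X=\{J^*<\infty\}$.

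**Assumption A1:** $Q\succ0$, $R\succ0$, and $(A,B)$ is stabilizable.

We use the following standard facts [3]. The function $J^*$ is convex. Near the origin it equals $x^TP^*x$, where $P^*$ solves the Riccati equation, and the optimal input is the LQR input $-K^*x$. On $\bar X$,
$$
J^*(x)=|x|_Q^2+\min_{u\in\mathcal U}\big\{|u|_R^2+J^*(Ax+Bu)\big\},\tag{1}
$$
with minimizer $u^*(x)$.

In the examples we identify $J^*$ by verification. Let $\mathcal X=\mathbb R^n$ and $Q\succ0$, and let a continuous $V\ge0$ with $V(0)=0$ solve (1). The minimizing feedback costs at most $V$. Every trajectory of finite cost tends to zero, so it costs at least $V$. Hence $V=J^*$, and $(A,B)$ is stabilizable.

Let $\mathcal C=\mathbb R^n$, or let $\mathcal C=\bar X$ if $\bar X$ is closed. For a convex and lower semicontinuous $\hat J:\mathcal C\to\mathbb R$, the ADP controller is
$$
\hat u(x)=\arg\min\big\{|u|_R^2+\hat J(Ax+Bu):\ u\in\mathcal U,\ Ax+Bu\in\mathcal C\big\}.\tag{2}
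$$
It is well defined on $\bar X$, since $u^*(x)$ is feasible and the objective is strongly convex. Its closed-loop cost is denoted by $J^{\rm cl}$. We call it *exponentially stabilizing on* $\Omega\subseteq\bar X$ if $\Omega$ is invariant and $|x_t|\le M\rho^t|x_0|$ for all $x_0\in\Omega$, with fixed $M$ and $\rho<1$.

The approximator of [1] is the network
$$
\hat J(x)=x^TP^*x+\sum_i r_i\,(w_i^Tx-\tau_i)_+^2,\qquad r_i\ge0,\quad\tau_i>0.\tag{3}
$$

### 2.2 Problem formulation

**Assumption A2:** There are a closed convex set $X_0\subseteq\bar X$ and constants $0<a\le1\le b$, $a<b$, $\gamma\ge1$ such that
$$
aJ^*(x)\le\hat J(x)\le bJ^*(x),\qquad J^*(x)\le\gamma|x|_Q^2\qquad\forall x\in X_0 .
$$

A relative error $\zeta$ corresponds to $a=1-\zeta$ and $b=1+\zeta$. The sampling assumption of [1] serves only to estimate $\zeta$ and is not needed here. We put
$$
\varepsilon=1-a/b,\qquad c=1-1/b,\qquad\text{so that}\quad 0\le c\le\varepsilon<1 .
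$$

Theorem 7 of [1] states that (2)–(3), with $\mathcal C=X_0=\bar X$, is asymptotically stabilizing on $\bar X$ if
$$
\frac{1-\zeta^2}{\zeta}>2\sup_{x\in\bar X\setminus\{0\}}\frac{\hat J(x)}{|x|_Q^2}.\tag{4}
$$
As its proof notes, (4) implies the following for the smallest admissible $\gamma$:
$$
\gamma\varepsilon<1,\qquad\text{that is,}\qquad\zeta<1/(2\gamma-1).\tag{5}
$$
Our aim is to pass beyond (5). The relevant quantity is defined next.

**Definition 1.** A function $f$ has *input curvature at most* $H$ on a convex set $D$ if, for all $y$ and $d$, the map $t\mapsto f(y+tBd)-t^2|d|_H^2$ is concave on $\{t:y+tBd\in D\}$. It has *input curvature at least* $H$ if these maps are convex.

**Lemma 1.**

(i) The network (3) has input curvature at least $B^TP^*B$ and at most $B^T(P^*+\sum_ir_iw_iw_i^T)B$.

(ii) If $J^*$ is continuously differentiable and PWQ on $X_0$, with quadratic terms $x^TP_ix$, then its input curvature is at most any $H$ with $H\succeq B^TP_iB$ for all $i$.

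(iii) Let $\mathcal X=\mathbb R^n$, let $A$ be Schur stable, and put $L=\sum_{k\ge0}(A^k)^TQA^k$. Then, on $\mathbb R^n$, $J^*(x)\le x^TLx$ and $J^*$ has input curvature at most $B^TLB$.

**Proof.** In (i) and (ii), the restriction to a line is continuously differentiable and PWQ, so it suffices to bound its second derivative on each piece. In (iii), the input $u\equiv0$ costs $x^TLx$. For any fixed square-summable input sequence, the cost minus $x^TLx$ is affine in $x$. Thus $J^*(x)-x^TLx$ is an infimum of affine functions and is concave. ∎

The hypothesis of (ii) holds when the parametric quadratic program of MPC is non-degenerate; see [3] and [1, Theorem 3].

## 3 Stability analysis

### 3.1 A curvature condition

Fix $x\in\bar X$ and abbreviate
$$
\hat u=\hat u(x),\quad d=u^*(x)-\hat u,\quad y=Ax+B\hat u,\quad y^*=y+Bd,\quad\varphi(t)=\hat J(y+tBd).
$$
The input $\hat u+td$ is feasible in (2) for $t\in[0,1]$. Optimality of $\hat u$ therefore gives
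$$
\varphi'(0^+)\ge-2\hat u^TRd.\tag{6}
$$
If $y\in\bar X$ and $\theta\in(0,1)$, define
$$
\Phi=J^*(y)-J^*(x)+|x|_Q^2+(1-\theta)|\hat u|_R^2 .
$$
By (1), $J^*(x)=|x|_Q^2+|\hat u+d|_R^2+J^*(y^*)$, and hence
$$
J^*(y)-J^*(y^*)=\Phi+\theta|\hat u|_R^2+2\hat u^TRd+|d|_R^2.\tag{7}
$$

**Theorem 1.** Let Assumptions A1–A2 hold. On $X_0$, let $J^*$ have input curvature at most $H$ and let $\hat J$ have input curvature at least $H_0$, where $0\preceq H_0\preceq H$. Put $G=H-H_0/b$, and suppose that some $\theta\in(0,1)$ satisfies
$$
\gamma\varepsilon\,G+c^2R\preceq\theta\,(R+H).\tag{8}
$$
If $X_0=\mathbb R^n$, let $\Omega=\mathbb R^n$. Otherwise let $\Omega=\{J^*\le\chi\}$, where $\chi>0$ satisfies
$$
\{J^*\le b\chi/a\}\subseteq\operatorname{int}X_0,\qquad\Omega+\{Bv:|v|_G^2\le4(b/a-1)\chi\}\subseteq X_0.\tag{9}
$$
Then (2) is exponentially stabilizing on $\Omega$, and for $x_0\in\Omega$,
$$
J^*(x_{t+1})\le\frac{\gamma-1}{\gamma-\theta}\,J^*(x_t),\qquad J^{\rm cl}(x_0)\le\frac{J^*(x_0)-\theta|x_0|_Q^2}{1-\theta}.\tag{10}
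$$

**Proof.** Since $G\preceq H$ and $c^2\le\gamma\varepsilon$, inequality (8) always holds with $\gamma\varepsilon$ in place of $\theta$. Both bounds in (10) are nondecreasing in $\theta$, so we may assume $\theta\le\gamma\varepsilon$. With $s=\gamma\varepsilon/\theta\ge1$, condition (8) reads
$$
(1-c^2/\theta)R+H\succeq sG.\tag{11}
$$
Let $x\in\Omega$. Then $y^*\in\Omega\subseteq X_0$.

*Step 1: the successor lies in $X_0$.* Only the case $X_0\ne\mathbb R^n$ needs an argument. Comparing $\hat u$ with $u^*$ gives
$$
\hat J(y)\le|u^*|_R^2+bJ^*(y^*)\le b\chi .
$$
As $\hat J(0)=0$, convexity gives $\hat J\le b\chi$ on the segment $[0,y]$. Every point of $[0,y]\cap X_0$ therefore satisfies $J^*\le b\chi/a$ and lies in $\operatorname{int}X_0$. This intersection is nonempty, closed and relatively open, so it is the whole segment. Thus $y\in X_0$ and
$$
\varepsilon J^*(y)\le(b/a-1)\chi.\tag{12}
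$$

*Step 2: comparison beyond the optimal successor.* Let $t\ge1$ be such that $z_t=y+tBd\in X_0$. The curvature bound on $\hat J$ and (6) give
$$
bJ^*(z_t)\ge\varphi(t)\ge aJ^*(y)-2t\,\hat u^TRd+t^2|d|_{H_0}^2 .
$$
The curvature bound on $J^*$ gives
$$
J^*(z_t)\le J^*(y)-t\big(J^*(y)-J^*(y^*)\big)+t(t-1)|d|_H^2 .
$$
Divide the first inequality by $b$, combine it with the second, and insert (7):
$$
\varepsilon J^*(y)\ge t\Phi+t\big(\theta|\hat u|_R^2+2c\,\hat u^TRd+|d|_{R+H}^2\big)-t^2|d|_G^2 .
$$
Completing the square gives $\theta|\hat u|_R^2+2c\,\hat u^TRd\ge-(c^2/\theta)|d|_R^2$. With (11), we obtain
$$
\varepsilon J^*(y)\ge t\Phi+t(s-t)|d|_G^2.\tag{13}
$$

*Step 3: the decrease inequality.* We claim that
$$
\Phi\le(\theta/\gamma)\,J^*(y).\tag{14}
$$
We may assume $\Phi>0$. Let $\bar t$ be the largest $t\in[1,s]$ with $z_t\in X_0$. If $\bar t=s$, then (13) at $t=s$ is (14).

Suppose that $\bar t<s$, so that $X_0\ne\mathbb R^n$. Since $z_t=y^*+(t-1)Bd$ and $y^*\in\Omega$, maximality of $\bar t$ and (9) imply
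$$
(\bar t-1)^2|d|_G^2\ge4(b/a-1)\chi .
$$
At $t=(\bar t+1)/2$ we have $t(s-t)\ge(\bar t-1)^2/4$. Then (13) gives $\varepsilon J^*(y)>(b/a-1)\chi$, which contradicts (12).

*Step 4: conclusion.* By (14),
$$
(1-\theta/\gamma)J^*(y)\le J^*(x)-|x|_Q^2\le(1-1/\gamma)J^*(x).
$$
This is the first bound in (10). It gives invariance of $\Omega$, and exponential stability follows from $|x|_Q^2\le J^*(x)\le\gamma|x|_Q^2$.

Next let $V(x)=J^*(x)-\theta|x|_Q^2\ge0$. Using $J^*(y)\le\gamma|y|_Q^2$ in (14) yields
$$
V(y)-V(x)\le-(1-\theta)\big(|x|_Q^2+|\hat u|_R^2\big).
$$
Summation along the trajectory gives the second bound. ∎

For scalar bounds $H=\sigma R$ and $H_0=\sigma_0R$, a suitable $\theta$ exists exactly when
$$
\gamma\varepsilon\,(\sigma-\sigma_0/b)+c^2<1+\sigma.\tag{15}
$$
Every convex approximator admits $\sigma_0=0$. For a relative error $\zeta$, condition (15) then becomes
$$
\frac{2\gamma\zeta}{1+\zeta}<1+\frac{1+2\zeta}{\sigma(1+\zeta)^2}.\tag{16}
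$$
Condition (5) is the limit $\sigma\to\infty$. For small $\sigma$, the tolerance is governed by $\gamma\sigma$ instead of $\gamma$.

**Remark 1.** For the network (3) one can take $H_0=B^TP^*B$. Then $G=(H-H_0)+cH_0$, and $H-H_0$ bounds the curvature created by the constraints. If no constraint is active, we can take $H=H_0$, and the tolerance is at least of order $\gamma^{-1/2}$. Thus (8) connects the first-order condition of [1] with the second-order behavior in [11, 12].

**Remark 2.** Theorem 1 also applies to longer horizons. Let $X_0=\mathbb R^n$, $\gamma>1$ and $\rho=1-1/\gamma$. The Bellman operator $T$ is monotone, preserves convexity, and fixes $J^*$. For $a\in[0,1]$,
$$
T(aJ^*)\ge aJ^*+(1-a)|\cdot|_Q^2\ge\big(1-(1-a)\rho\big)J^* .
$$
Hence MPC with horizon $N\ge2$ and no terminal cost is (2) with $a=1-\rho^{N-1}$ and $b=1$. It is stabilizing if $\gamma\rho^{N-1}<1+1/\sigma$. The general bound in terms of $\gamma$ alone is $\gamma\rho^{N-1}<1$; see [8, (18)] with $\epsilon_{\rm f}\to\infty$.

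### 3.2 Sharpness of the condition

**Theorem 2.** Fix $a,b,\gamma$ as in Assumption A2, $\sigma>0$, and $0\le\sigma_0\le a\sigma$. Consider the unconstrained problems with $n=2$, $m=1$, and the convex approximators, that satisfy A1–A2 on $X_0=\mathbb R^2$ with curvature bounds $H=\sigma R$ and $H_0=\sigma_0R$.

(i) If (15) fails, one of these closed loops has a nonzero equilibrium.

(ii) If $b=1$, $\sigma_0=0$ and $\theta=\gamma\varepsilon\sigma/(1+\sigma)<1$, one of them attains both bounds in (10) from some $x_0\neq0$.

**Proof.** Take $R=1$ and $B=\sqrt\sigma\,e_2$.

(i) Define
$$
p=\frac{\sigma_0}{\sigma},\qquad\kappa=b(1+\sigma-c^2)=b\sigma+2-\frac1b,\qquad s=\frac{\kappa}{(b-p)\sigma},\qquad d=\frac1s\sqrt{\frac{b-a}{(b-p)\sigma}} .
$$
Failure of (15) means $\gamma\varepsilon\ge s$. Also, $d^2\kappa/b=\varepsilon/s$. Choose a unit vector $y$ with $B^Ty=-(1+b\sigma)d/b$. This is possible because $\kappa\ge1+b\sigma$, so that
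$$
y_2^2=\Big(\frac{1+b\sigma}{\kappa}\Big)^2\,\frac{(b-a)(b-p)}{b^2}<1 .
$$
Set
$$
A=(y+cdB)y^T,\qquad Q=I-(1-\varepsilon/s)yy^T\succeq I/\gamma .
$$
The function $u^2+|y+cdB+Bu|^2$ is stationary at $u=d/b$, where its value is $1-d^2\kappa/b=1-\varepsilon/s$. By homogeneity, $|x|^2$ solves (1). Thus $J^*(x)=|x|^2\le\gamma|x|_Q^2$, and its input curvature is $\sigma$.

Let $w=y+sdB$ and
$$
g(z)=b|z|^2-(b-p)|z-w|^2,\qquad\hat J(z)=\max\{a|z|^2,\ g(z)\}.
$$
Then $aJ^*\le\hat J\le bJ^*$. Both branches remain convex after subtraction of $p|z|^2$, so $\hat J$ is convex with input curvature at least $\sigma_0$. Moreover, $g(y)=a=\hat J(y)$.

At the state $y$, the input $u=-cd$ gives the successor $y$. Half the derivative of $u^2+g(Ay+Bu)$ at this input is
$$
-cd+bB^Ty+(b-p)s\sigma d=d\,(-c-1-b\sigma+\kappa)=0 .
$$
So $-cd$ minimizes this convex function. Since $\hat J\ge g$ with equality at $y$, it also solves (2). Hence $y$ is an equilibrium.

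(ii) Here $a+\varepsilon=1$. Let $y=(\sqrt a,\sqrt\varepsilon)^T$ and $\lambda=\sqrt{(\gamma-1)/(\gamma-\theta)}$, and set
$$
A=\lambda yy^T,\qquad Q=I-(1-1/\gamma)yy^T,\qquad\hat J(z)=\max\{a|z|^2,z_1^2\}.
$$
We have $\min_u\{u^2+|\lambda y+Bu|^2\}=\lambda^2(1-\theta/\gamma)=1-1/\gamma$, so again $J^*(x)=|x|^2$.

The input does not affect $z_1$, and $\hat J(z)=z_1^2$ on the line spanned by $y$. Hence $\hat u=0$ on this line, and $x_0=y$ gives $x_t=\lambda^ty$. Its cost is
$$
\frac{1}{\gamma(1-\lambda^2)}=\frac{1-\theta/\gamma}{1-\theta}.
$$
Both bounds in (10) are therefore equalities. ∎

In particular, no condition on $(\zeta,\gamma,\sigma)$ that is weaker than (16) guarantees stability for all convex approximators.

### 3.3 Stability on the maximal stabilizable set

We now take $\mathcal C=X_0=\bar X$, as in [1, Theorem 7], and assume no smoothness of $J^*$. The first criterion extends the input line backwards. For the network (3), its curvature constant is read off the weights by Lemma 1(i).

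**Theorem 3.** Let A1–A2 hold with $\mathcal C=X_0=\bar X$. Let $\hat J$ be convex on $\mathbb R^n$, with input curvature at most $\hat\sigma R$ there, where $\hat\sigma>0$. Suppose that $J^*|_{\bar X}$ has a convex extension $\underline J$ to $\mathbb R^n$ with $a\underline J\le\hat J$. Put $\hat\varepsilon=b/a-1$ and $\hat c=1/a-1$. If
$$
\theta:=\frac{\hat\sigma\gamma\hat\varepsilon+a\hat c^2}{\hat\sigma+a}<1,
$$
then (2) is exponentially stabilizing on $\bar X$, and $J^{\rm cl}\le J^*/(1-\theta)$.

**Proof.** The number $\theta$ is a convex combination of $\gamma\hat\varepsilon$ and $\hat c^2$, and $\gamma\hat\varepsilon\ge\hat c$. So $\theta<1$ forces $\hat c<1$, and then $s=\gamma\hat\varepsilon/\theta\ge1$.

The two curvature bounds make $\varphi$ differentiable. Using $\varphi(0)\le\varphi(1)-\varphi'(0)$ and (6),
$$
\begin{aligned}
\varphi(1-s)&\le\varphi(0)-(s-1)\varphi'(0)+\hat\sigma(s-1)^2|d|_R^2\\
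&\le bJ^*(y^*)+2s\,\hat u^TRd+\hat\sigma s(s-1)|d|_R^2 .
\end{aligned}
$$
On the other hand, convexity of $\underline J$ gives
$$
\varphi(1-s)\ge a\underline J\big(y^*+s(y-y^*)\big)\ge aJ^*(y^*)+as\big(J^*(y)-J^*(y^*)\big).
$$
Combine these bounds, divide by $as$, insert (7), and complete the square in $\hat u$:
$$
\frac{\hat\varepsilon}{s}J^*(y^*)\ge\Phi+\Big(1-\frac{\hat c^2}{\theta}-\frac{\hat\sigma(s-1)}{a}\Big)|d|_R^2 .
$$
The bracket vanishes by the definition of $\theta$. Since $J^*(y^*)\le J^*(x)\le\gamma|x|_Q^2$, we get $\Phi\le\theta|x|_Q^2$. This means
$$
J^*(y)-J^*(x)\le-(1-\theta)\big(|x|_Q^2+|\hat u|_R^2\big),
$$
and both conclusions follow. ∎

The extension hypothesis is automatic when $\bar X=\mathbb R^n$. The second criterion does without it, by extrapolating the step from $x$ to its successor.

**Theorem 4.** Let A1–A2 hold with $\mathcal C=X_0=\bar X$, and let $\alpha\in(0,1]$. Suppose that for every $x\in\bar X$ there are $u\in\mathcal U$, $z\in\bar X$ and $\omega\in(0,1]$ with
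$$
Ax+Bu=(1-\omega)x+\omega z,\qquad|u|_R^2+\omega\big(bJ^*(z)-aJ^*(x)\big)\le-\alpha|x|_Q^2.\tag{17}
$$
Then
$$
\hat J(Ax+B\hat u)-\hat J(x)\le-\alpha|x|_Q^2-|\hat u|_R^2\qquad\forall x\in\bar X,\tag{18}
$$
the controller (2) is exponentially stabilizing on $\bar X$, and $J^{\rm cl}\le(b/\alpha)J^*$.

Conversely, let $\bar X$ be compact and $J^*$ continuous on it. If (18) holds for every lower semicontinuous convex $\hat J$ between $aJ^*$ and $bJ^*$, then (17) is solvable for every $x\in\bar X$.

**Proof.** By convexity,
$$
\hat J(Ax+Bu)-\hat J(x)\le\omega\big(\hat J(z)-\hat J(x)\big)\le\omega\big(bJ^*(z)-aJ^*(x)\big).
$$
The input $u$ is feasible in (2), so (18) follows. Stability follows from $a|x|_Q^2\le\hat J(x)\le b\gamma|x|_Q^2$, and the cost bound follows by summation.

For the converse, (17) is trivial at the origin. Fix $x\ne0$ and define
$$
\hat J(v)=\min\big\{(1-\omega)aJ^*(x)+\omega bJ^*(z):\ v=(1-\omega)x+\omega z,\ z\in\bar X,\ \omega\in[0,1]\big\}.
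$$
This is the convex hull of $bJ^*$ and the point $(x,aJ^*(x))$. It is lower semicontinuous by compactness, lies between $aJ^*$ and $bJ^*$, and equals $aJ^*(x)$ at $x$.

Take a minimizing pair $(\omega,z)$ for $v=Ax+B\hat u$. Then (18) is exactly the inequality in (17) with $u=\hat u$. Its right-hand side is negative, so $\omega>0$. ∎

Theorem 4 contains [1, Theorem 7]. Indeed, for $\omega=1$, $u=u^*$ and $z=y^*$, the left-hand side of the inequality in (17) is at most
$$
(b-a)J^*(x)-b|x|_Q^2\le-b(1-\gamma\varepsilon)|x|_Q^2 .
$$
Under (5) we may thus take $\alpha=b(1-\gamma\varepsilon)\in(0,1]$. Smaller values of $\omega$ can gain an unbounded factor, as the next result shows.

**Corollary 1.** Let $A=I+hA_h$, $B=hB_h$, $Q=hQ_c$ and $R=hR_c$, where $(A_h,B_h)\to(A_c,B_c)$ as $h\to0$. Let $Q_c,R_c\succ0$ and the polytopes $\mathcal X,\mathcal U$ be fixed. Suppose that for each vertex $v$ of $\mathcal X$ there are $u_v\in\mathcal U$ and $\tau>0$ with
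$$
v+\tau(A_cv+B_cu_v)\in\operatorname{int}\mathcal X .
$$
Then there are $h_0,\zeta_0,\kappa>0$ such that the following holds for all $h\le h_0$. We have $\bar X=\mathcal X$. For every convex approximator with relative error $\zeta\in(0,\zeta_0]$ on $\bar X$, the controller (2) with $\mathcal C=\bar X$ is exponentially stabilizing on $\bar X$, and $J^{\rm cl}\le(1+\kappa\sqrt\zeta)J^*$. In contrast, (4) forces $\zeta\le\kappa h$.

**Proof.** All $O(\cdot)$ constants are independent of $h$, $\zeta$ and $x$. Let $\|\cdot\|$ be the gauge of $\mathcal X$.

*Step 1: a contracting input.* By convexity, one $\tau$ serves all vertices. For small $h$, we have $\|v+\tau(A_hv+B_hu_v)\|\le\lambda$ with a fixed $\lambda<1$. Write $x\in\mathcal X$ as $\sum_v\mu_vv$, with $\mu_v\ge0$ and $\sum_v\mu_v=\|x\|$. Put
$$
\nu=\sum_v\mu_vu_v\in\mathcal U,\qquad z_0=x+\tau(A_hx+B_h\nu).
$$
Then $|\nu|=O(|x|)$ and $\|z_0\|\le\lambda\|x\|$. For $h\le\tau$, the input $\nu$ contracts the gauge by the factor $1-h(1-\lambda)/\tau$. Hence A1 holds, $\bar X=\mathcal X$, and $J^*(x)=O(|x|^2)$.

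*Step 2: optimal trajectories are slow.* Step 1 bounds $P^*$, and therefore also $K^*=(R_c+hB_h^TP^*B_h)^{-1}B_h^TP^*A$. LQR trajectories thus satisfy $|x_{j+1}|\ge(1-O(h))|x_j|$. Summing their state cost shows that $P^*$ is uniformly positive definite. In particular $1/\gamma=O(h)$, and (5) gives the last claim.

These bounds also give $u^*(x)=-K^*x$ on a ball independent of $h$. Since $\mathcal U$ is bounded, $|u^*(x)|=O(|x|)$ on $\mathcal X$. The optimal trajectory $(x_j,u_j)$ from $x$ therefore satisfies $|x_j-x|=O(jh|x|)$ for $jh\le1$.

*Step 3: verification of (17).* Let $k=\lceil\sqrt\zeta/h\rceil$, and let $\bar x,\bar u$ be the averages of $x_j,u_j$ over $0\le j<k$. With $w=A_h(x-\bar x)$,
$$
Ax+B\bar u-x=(x_k-x)/k+hw,\qquad\|w\|\le C_1\sqrt\zeta\,\|x\|,
$$
for a constant $C_1>0$. Put $t=\tau C_1\sqrt\zeta/(1-\lambda)$, which is below one for small $\zeta$. Define
$$
u=(1-t)\bar u+t\nu,\qquad z_1=z_0+\frac{(1-t)\tau}{t}\,w,\qquad\omega_1=\frac{1-t}{k},\qquad\omega_2=\frac{th}{\tau}.
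$$
Then $\|z_1\|\le\|x\|$ and
$$
Ax+Bu-x=\omega_1(x_k-x)+\omega_2(z_1-x).
$$
So the equation in (17) holds with $\omega=\omega_1+\omega_2\le1$ and $z=(\omega_1x_k+\omega_2z_1)/\omega\in\bar X$.

By convexity and (1),
$$
|u|_R^2\le\omega_1\sum_{j<k}|u_j|_R^2+t|\nu|_R^2,\qquad bJ^*(x_k)-aJ^*(x)\le2\zeta J^*(x)-\sum_{j<k}\big(|x_j|_Q^2+|u_j|_R^2\big).
$$
Since $J^*$ is convex, the left-hand side of the inequality in (17) is at most
$$
-\omega_1\sum_{j<k}|x_j|_Q^2+\frac{2\zeta}{k}J^*(x)+t|\nu|_R^2+\omega_2bJ^*(z_1)\le-|x|_Q^2+O\big(h\sqrt\zeta\,|x|^2\big).
$$
Here we used $1/k\le h/\sqrt\zeta$ and Step 2. Theorem 4 applies with $\alpha=1-O(\sqrt\zeta)$. ∎

## 4 Analytical examples

### 4.1 Example 1: a lightly damped system with input constraints

Let $A=\sqrt{1-h}\,O$, where $O$ is orthogonal and $0<h<1$. Take $B=he_n$, $Q=hI$, $R=h$, $\mathcal X=\mathbb R^n$ and $|u|\le1$. Lemma 1(iii) gives $L=I$, $\gamma=1/h$ and $\sigma=h$. This $\gamma$ is the smallest possible, because the input is bounded and so $J^*(x)/|x|^2\to1$ as $|x|\to\infty$.

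Condition (8) holds with $H_0=0$ and $\theta=\varepsilon+c^2$, which is below one exactly when $\zeta<1/\sqrt2$. Table 1 compares the tolerances. For $\zeta=0.05$, Theorem 1 also gives $J^{\rm cl}\le1.11\,J^*$ for every $h$.

**Table 1.** Relative errors for which global stability is certified.

| Condition | General $h$ | $h=0.01$ |
|---|---|---|
| (4), from [1] | at most $h/(2-h)$ | at most 0.51% |
| Theorem 1 | all $\zeta<1/\sqrt2$ | 70.7% |

### 4.2 Example 2: a network with three hidden units

The approximator in Theorem 2 is not of the form (3). This example shows that, up to an absolute factor, Theorem 1 is also sharp for such networks when constraints are active.

Let $0<\mu\le1$ and $0<\delta\le\mu/10$. Put
$$
\bar\delta=\sqrt{1-\delta^2},\qquad\tau=\delta\bar\delta,\qquad g=(-\delta,\bar\delta,0)^T,\qquad y=e_1-\delta g=(1+\delta^2,-\tau,0)^T .
$$
Then $|y|^2=1+3\delta^2$ and $g^Ty=-2\delta$. With $D=\operatorname{diag}(1,\tfrac12,1)$, take $R=I_2$ and
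$$
A=\frac{yy^T}{|y|^2}+\sqrt{\tfrac{1+2\mu}{2}}\,e_3e_2^T,\qquad B=\big[\,g\ \ \sqrt{2\mu}\,e_3\,\big],\qquad Q=D-\frac{(1+\delta^2)\,yy^T}{|y|^4}.
$$
The only constraint is $|u_2|\le\tau\sqrt{\mu/(1+2\mu)}$. Since $y^TD^{-1}y\le1+4\delta^2$, the Cauchy–Schwarz inequality gives $Q\succeq\delta^2(1+3\delta^2)^{-2}D$.

**Value function.** We claim that
$$
J^*(x)=|x|^2+\mu(|x_2|-\tau)_+^2 .
$$
For this candidate, the minimization in (1) separates. Let $\xi=y^Tx/|y|^2$. The input $u_1=\xi\delta$ minimizes $u_1^2+|\xi y+gu_1|^2$, with value $(1+\delta^2)\xi^2$. It also makes the second successor coordinate zero, so it is optimal. The minimization over $u_2$ gives $x_2^2/2+\mu(|x_2|-\tau)_+^2$. Adding $|x|_Q^2$ verifies (1). The same computation without the constraint gives $P^*=I$.

**Certified tolerance.** As $J^*(x)\le4x^TDx$, we may take $\gamma=5/\delta^2$. For networks (3), take $H=\operatorname{diag}(1+\mu,2\mu)$ and $H_0=\operatorname{diag}(1,2\mu)$. If $\zeta\le\mu$, then
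$$
G=\operatorname{diag}(\mu+c,\,2\mu c)\preceq\mu(R+H),
$$
so (8) holds with $\theta=2\gamma\mu\zeta+\zeta^2$. Every network (3) with $\zeta\le\delta^2/(11\mu)$ is therefore globally stabilizing.

**A destabilizing network.** Consider
$$
\hat J(x)=|x|^2+\mu(-x_2-\tau)_+^2+\tfrac\mu2(x_2+\eta x_1-\tau)_+^2+\tfrac\mu2(x_2-\eta x_1-\tau)_+^2 .
$$
Since $t_+^2$ is convex and $t_+^2-t^2$ is concave, $0\le\hat J-J^*\le\mu\eta^2x_1^2\le\mu\eta^2J^*$. For $\eta\ge0$,
$$
\tfrac12\,g^T\nabla\hat J(y)=-2\delta+\tfrac\mu2\big(\eta(1+\delta^2)-2\tau\big)_+(\bar\delta-\eta\delta).
$$
This is negative at $\eta=0$ and at least $-2\delta+3\delta\cdot0.9>0$ at $\eta=8\delta/\mu$. Choose a root $\eta$ in between. Whenever $(x_1,x_2)=(y_1,y_2)$, problem (2) gives $\hat u_1=0$, and these two coordinates never change. The relative error is at most $64\delta^2/\mu$.

The true tolerance for networks (3) thus lies between $\delta^2/(11\mu)$ and $64\delta^2/\mu$. In contrast, $|y|_Q^2\le2\delta^2$ and $J^*(y)\ge1$, so (4) requires $\zeta<\delta^2/(1-\delta^2)$. It loses a factor of order at least $1/\mu$.

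### 4.3 Example 3: a system with state constraints

This example shows that the margin (9) cannot be dropped. Let $\gamma>2$, $\sigma=2/\gamma$, $R=1$, $B=\sqrt\sigma\,e_2$ and $\mathcal U=\mathbb R$. For a unit vector $y\in\mathbb R^2$ with $y_2^2=(1+\sigma)/2$, set
$$
A=yy^T,\qquad Q=I-(1-1/\gamma)yy^T .
$$
Then $P^*=I$. The LQR successor of $x$ is $(y^Tx)y^*$, where $y^*=(y_1,\,y_2/(1+\sigma))^T$ and $y^Ty^*=1-1/\gamma$. The parallelogram $\mathcal X=\operatorname{conv}\{\pm y,\pm y^*\}$ is invariant under this map. Hence $\bar X=\mathcal X$, and $J^*(x)=|x|^2$ there.

Let $\psi$ be affine with $\psi(0)=-2\gamma$, $\psi(y)=1$ and $\psi(y^*)=2$, and take the one-unit network
$$
\hat J(x)=|x|^2+\psi(x)_+^2/\gamma .
$$
Its derivative at $y$ along $y^*-y$ is $-2/\gamma+2/\gamma=0$. This direction is parallel to $B$, so $\hat u(y)=0$ and $y$ is an equilibrium.

To bound the error, write $x=\alpha_1y+\alpha_2y^*$ with $|\alpha_1|+|\alpha_2|\le1$. Then
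$$
\psi(x)=-2\gamma(1-\alpha_1-\alpha_2)+\alpha_1+2\alpha_2\le2 .
$$
If $\psi(x)>0$, then $\alpha_1+\alpha_2>1-1/\gamma$, and so $|x|\ge y^Tx>1-2/\gamma$. The relative error is therefore at most $4\gamma/(\gamma-2)^2$.

Condition (8) holds with $\theta=2\varepsilon+c^2$, which tends to zero as $\gamma\to\infty$. Yet the controller is not stabilizing on all of $\bar X$.

## 5 Conclusions and future work

Convexity of the approximator allows one-step lookahead to tolerate errors far above the scale $1/\gamma$ when the input curvature is small. Under global bounds, (16) is the exact worst-case threshold for convex approximators, and it remains sufficient on sublevel sets with a margin. On the whole stabilizable set, Theorem 4 contains the result of [1], and Theorem 3 gives an explicit condition from the network weights under an additional lower bound.

Some limitations remain. For the networks (3), sharpness is proved only up to a constant and on one family. No sharpness is claimed for Theorem 3 or Corollary 1. As in [1], the relative error must be certified separately. The exact threshold for networks of a given width, and an explicit tolerance for polytopic state constraints without the inward-pointing condition, are left for future work.
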